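\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\RP}{\ensuremath{\mathsf{RP}}}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}}

\title{A Short Hardness Proof for Feature-based Individually Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural fairness requirement in clustering is that nobody is placed among too few people like themselves. Kar et al.\ formalized this requirement and proved that the resulting problem is \NP-hard, has no approximation within any factor, and has no FPTAS under the triangle inequality. Their proof uses three reductions from \textsc{Satisfactory-Partition}. We prove all three statements with one short reduction from \textsc{Independent Set}, in which the points are the edges of a graph, its vertices, and the empty set. The arXiv version of their paper also states a bicriteria guarantee for randomized rounding. We show that this statement is false unless $\NP=\RP$, and we prove two weaker guarantees in its place.
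\end{abstract}

\section{Introduction}

When a clustering of people determines the offers or services they receive, each person has reason to care who else is in their cluster. Kar et al.~\cite{KKM21} model this concern by giving every point $v$ a feature vector and a demand $m_v$. The cluster of $v$ must contain $m_v$ other points with features close to those of $v$. The \textsc{Individually Fair Clustering} (IFC) problem asks for a cheapest clustering that meets all demands.

Their paper announces two theoretical results: the hardness of IFC (its Theorems~1--3) and a guarantee for a rounding algorithm called LP-FAIR (its Theorem~4). We take the hardness result as the main theorem and prove it at full strength. We do not prove the rounding guarantee as stated, because it would imply $\NP=\RP$.

\paragraph{Proposed Reduction.} Regard the edges of a graph, its vertices, and the empty set as sets of size $2$, $1$ and $0$. Place each set on the line at its size, and put facilities at $0$ and $2$. The vertices are indifferent between the two facilities. The empty set wants $t$ vertices on its side, and each edge wants one of its endpoints on the other side. These wishes are compatible exactly when the graph has an independent set of size $t$.

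\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Simpler Proof:} One many-one reduction gives Theorems~1--3 of \cite{KKM21} (Theorem~\ref{thm:main}). The only outside fact it uses is the \NP-completeness of \textsc{Independent Set}. It does not depend on our other results.
\item \textbf{Refutation:} The guarantee in Theorem~4 of \cite{KKM21} fails for LP-FAIR unconditionally, and for every efficient algorithm unless $\NP=\RP$ (Theorem~\ref{thm:false}).
\item \textbf{Corrected Guarantees:} Either the fairness bound or the cost bound of that theorem can be kept if the other is weakened (Theorem~\ref{thm:repair}).
\end{itemize}

\paragraph{Related Work.} The closest work is \cite{KKM21}, which contains the only earlier hardness proof for IFC that we know. It rests on the \NP-completeness of \textsc{Satisfactory-Partition}, due to Bazgan, Tuza and Vanderpooten~\cite{BTV06}. That problem already asks for a nontrivial split of a graph that meets degree demands. Kar et al.\ then give three tables of distances. The first is analyzed by a divisibility argument, and the other two are used in reductions that make $n-1$ oracle calls. Our proof needs neither these steps nor the theorem of \cite{BTV06}.

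Representing vertices and edges by separate nodes is a standard device in reductions from \textsc{Clique} and \textsc{Independent Set}. Tying a few points to the facilities while leaving the rest indifferent is an idea from \cite{KKM21}. What we add is to tie a single point to one facility and all the edge constraints to the other. The trivial clustering is then the second-best outcome, so one instance serves all three statements. Direct reductions with two clusters are also known for other constraints, such as the fairness notion of \cite{KAM20} and connectivity~\cite{DEL22}.

The abstract of the conference version~\cite{KKM23} retains the hardness result and calls the algorithm a heuristic. We know of no earlier proof that the guarantee is unattainable.

\section{Preliminaries}

We use the model of \cite{KKM21}. There is a set $V$ of $n$ points, a set $F$ of facilities, a nonnegative distance function $d$, and a fixed integer $p\ge1$.\footnote{\cite{KKM21} also lists $p=0$. With $0^0=0$, the proof of Theorem~\ref{thm:main} covers this case unchanged. With $0^0=1$, every assignment costs $n$ and there is nothing to optimize.} An assignment $\phi:V\to F$ has cost
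\[
\cost(\phi)=\sum_{v\in V}d(v,\phi(v))^p .
\]

\subsection{Similarity}

Each point $v$ carries a feature vector $X_v$. Feature vectors are compared by a second distance $d'$. Our reductions work both when $d'$ is the Euclidean distance and when it is the Hamming distance.

\begin{definition}[$\gamma$-similarity]
Distinct points $u,v$ are \emph{similar} if $e^{-d'(X_u,X_v)}>\gamma$, where $\gamma\in[0,1]$ is part of the input. The points similar to $v$ form the set $\Gamma(v)$.
\end{definition}

As usual, we assume that costs and similarities can be evaluated in polynomial time.

\subsection{Individual Fairness}

\begin{definition}[Fairness]
Given integer demands $(m_v)_{v\in V}$ and $\lambda\ge1$, an assignment is \emph{$\lambda$-fair} if every $v$ shares its facility with at least $m_v/\lambda$ points of $\Gamma(v)$. It is \emph{fair} if it is $1$-fair.
\end{definition}

\begin{definition}[IFC and IFA]
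IFC asks for a fair assignment of minimum cost, denoted $\OPT$, among those using at most $k$ facilities. \textsc{Individually Fair Assignment} (IFA) is the case $|F|=k$.
\end{definition}

We assume $m_v\le|\Gamma(v)|$ for all $v$, since otherwise no assignment is fair. Sending every point to the same facility is then fair. The cheapest assignment of this kind is the \emph{trivially fair clustering}.

\section{Results}

We begin with the main theorem, and then turn to the rounding guarantee.

\subsection{Hardness Results}

\textsc{Independent Set} asks whether a graph $G=(W,E)$ has $t$ pairwise nonadjacent vertices. It is \NP-complete~\cite{Karp72}, and we may assume $E\neq\emptyset$ and $1\le t\le|W|$.

\begin{theorem}[Theorems 1--3 of \cite{KKM21}]\label{thm:main}
The following hold for IFC, already with $k=|F|=2$.
\begin{enumerate}[(i)]
\item Deciding whether some fair assignment is cheaper than the trivially fair clustering is \NP-complete, even under the triangle inequality.
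\item Deciding whether $\OPT=0$ is \NP-complete. Thus no polynomial-time algorithm achieves any approximation factor, even one depending on the input, unless $\Pb=\NP$.
\item Under the triangle inequality, IFC has no FPTAS unless $\Pb=\NP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both decision problems are in \NP, with an assignment as the certificate. Given $G=(W,E)$ and $t$, let $N=|W|$. The points are the following subsets of $W$, each placed on the real line at its size.
\begin{center}
\begin{tabular}{lccc}
\hline
point & $\emptyset$ & $\{w\}$ for $w\in W$ & $\{w,w'\}\in E$\\
\hline
position & $0$ & $1$ & $2$\\
demand & $t$ & $0$ & $1$\\
\hline
\end{tabular}
\end{center}
The facilities are $l=0$ and $r=2$. The feature vector of a set is its indicator vector, and $\gamma=1/3$. Since $e^{-\sqrt2}<1/3<e^{-1}$, two sets are similar exactly when they differ in one element. So $\emptyset$ is similar precisely to the singletons, and an edge precisely to its two endpoints.

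Call $\emptyset$ \emph{misplaced} if it is assigned to $r$, and an edge \emph{misplaced} if it is assigned to $l$. A singleton pays $1$ at either facility, so
\begin{equation}\label{eq:cost}
\cost(\phi)=N+2^p\cdot(\text{number of misplaced points}).
\end{equation}
Sending everything to $r$ misplaces one point, and sending everything to $l$ misplaces at least one. Hence the trivially fair clustering costs $N+2^p$.

An assignment with no misplaced point is just a choice of the set $I\subseteq W$ of vertices sent to $l$. It meets the demand of $\emptyset$ if and only if $|I|\ge t$. It meets the demand of an edge if and only if that edge has an endpoint outside $I$. Therefore
\[
\OPT=\begin{cases}
N&\text{if $G$ has an independent set of size $t$,}\\
N+2^p&\text{otherwise.}
\end{cases}
\]
This proves (i). A $(1+\frac1{2N})$-approximation separates the two cases, which proves (iii).

For (ii), where the triangle inequality is not required, change the distance from each singleton to each facility to $0$. This deletes the term $N$ from \eqref{eq:cost}, so the two cases become $\OPT=0$ and $\OPT=2^p$. Any multiplicative approximation separates them.
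\end{proof}

Zero demands and coincident points are only conveniences. If $G$ has no isolated vertex, the singletons may have demand $1$, which is met whenever no point is misplaced. For (i) and (iii), adding $1$ to all distances between distinct objects gives a metric in which the cost is $2^pN+|E|+1$, plus $3^p-1$ per misplaced point. The same argument then applies.

\subsection{Algorithmic Results}

Theorem~4 of \cite{KKM21} asserts the following for all $\varepsilon,\delta>0$. If every demand is $\Omega(k\log n/\varepsilon^2)$, then a randomized polynomial-time algorithm for IFA finds, with high probability, a $\frac{k}{1-\varepsilon}$-fair assignment of cost at most $(1+\delta)\OPT$. The proposed algorithm, LP-FAIR, solves the relaxation
\begin{equation}\label{eq:lp}
\min_{x\ge0}\ \sum_{v,f}d(v,f)^p\,x_{v,f}
\quad\text{s.t.}\quad
\sum_f x_{v,f}=1\ \ \forall v,\qquad
\sum_{u\in\Gamma(v)}x_{u,f}\ge m_v\,x_{v,f}\ \ \forall v,f .
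\end{equation}
It then assigns each $v$ independently according to the distribution $x_{v,\cdot}$, and keeps the cheapest of $L=\lceil\log_{1+\delta}n\rceil$ such rounds.

The analysis in \cite{KKM21} applies a Chernoff bound to the events $\phi(u)=\phi(v)$ for $u\in\Gamma(v)$. These events all involve $\phi(v)$ and need not be independent. Given $\phi(v)=f$ they are independent, but \eqref{eq:lp} then promises only $m_vx_{v,f}$ of them in expectation, which can be far below $m_v/k$. The next theorem shows that this gap cannot be closed.

\begin{theorem}\label{thm:false}
Fix integers $\alpha,\lambda\ge1$, and consider IFA instances on the line with $k=2$ and all demands at least $\sqrt n$.
\begin{enumerate}[(i)]
\item Unless $\NP=\RP$, no randomized polynomial-time algorithm returns, with probability at least $2/3$, a $\lambda$-fair assignment of cost at most $\alpha\OPT$.
\item There is a sequence of such instances, with $n\to\infty$, on which the probability that LP-FAIR returns a $\lambda$-fair assignment tends to $0$.
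\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:false}. With $\varepsilon=1/2$ and $\delta=1$, the asserted guarantee would give the algorithm excluded in (i) for $\alpha=2$ and $\lambda=4$. Indeed, $\sqrt n$ eventually exceeds any multiple of $\log n$, and instances with boundedly many points can be solved exhaustively.

Conditioning on $\phi(v)$ does give two correct statements. The first keeps the asserted fairness bound and the second keeps the asserted cost bound.

\begin{theorem}\label{thm:repair}
Let $0<\varepsilon<1$, $0<\theta\le1$ and $\delta>0$. Consider an IFA instance with $m_v\ge 4k\ln n/(\theta\varepsilon^2)$ for all $v$.
\begin{enumerate}[(i)]
\item A randomized polynomial-time algorithm returns an assignment of cost at most $n\cdot\OPT$ that is $\frac k{1-\varepsilon}$-fair with probability at least $1-1/n$.
\item With probability at least $1-(2L+1)/n$, LP-FAIR returns an assignment of cost at most $(1+\delta)\OPT$ in which all but at most $2\theta n$ points $v$ share their facility with at least $(1-\varepsilon)\theta m_v/k$ similar points.
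\end{enumerate}
\end{theorem}

\begin{proof}
Suppose the points choose facilities independently, from any distributions $x_{v,\cdot}$. Call $f$ \emph{safe} for $v$ if $\sum_{u\in\Gamma(v)}x_{u,f}\ge\theta m_v/k$. Given that $v$ chooses a safe $f$, the Chernoff bound shows that fewer than $(1-\varepsilon)\theta m_v/k$ similar points join it with probability at most $e^{-\varepsilon^2\theta m_v/(2k)}\le n^{-2}$. So, with probability at least $1-1/n$, every point making a safe choice is joined by at least that many.

(i) The hypothesis for $\theta$ implies the one for $\theta=1$, so take $\theta=1$. For a radius $\rho$ and a facility $f$, start with $\{v:d(v,f)\le\rho\}$ and repeatedly delete any $v$ with fewer than $m_v$ similar points remaining. This is the usual peeling for graph cores~\cite{Sei83}. Call the remaining set $K_f$. Let $\rho$ be the least point--facility distance for which the sets $K_f$ cover $V$.

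At the largest distance used by an optimal assignment, each of its clusters survives the peeling. Hence $\rho$ exists and $\rho^p\le\OPT$. Let each $v$ choose uniformly among the facilities $f$ with $v\in K_f$. The cost is at most $n\rho^p$. Every choice is safe, since $v$ has $m_v$ similar points in $K_f$ and each of them chooses $f$ with probability at least $1/k$.

(ii) By \eqref{eq:lp}, $f$ is safe for $v$ whenever $x_{v,f}\ge\theta/k$. The points therefore make unsafe choices independently, each with probability at most $\theta$. By the Chernoff bound, more than $2\theta n$ do so with probability at most $e^{-\theta n/3}\le1/n$, as $\theta n\ge\theta m_v\ge4\ln n$. Thus all $L$ rounds satisfy the fairness conclusion, except with probability $2L/n$. Each round has expected cost at most $\OPT$. By Markov's inequality, all rounds cost more than $(1+\delta)\OPT$ with probability at most $(1+\delta)^{-L}\le1/n$.
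\end{proof}

\section{Conclusion}

The three hardness theorems for feature-based individual fairness follow from a single encoding of \textsc{Independent Set} on three positions of a line. The bicriteria guarantee stated alongside them is false unless $\NP=\RP$. When demands are large and every point must receive a $(1-\varepsilon)/k$ fraction of its demand, the best achievable cost ratio is then superconstant and at most $n$. We leave its order of growth open.

\appendix
\section{Proof of Theorem \ref{thm:false}}\label{app:false}

Let $\mathcal S$ be a family of $s$ sets covering a universe $U$ of $q$ elements, and let $\tau$ be the least size of a subcover. We use the following result~\cite{BGLR93}: for every constant $g\ge1$, given $\mathcal S$ and $t$, it is \NP-hard to distinguish $\tau\le t$ from $\tau>gt$.

\paragraph{The instance.} Set
\[
B=4\alpha\lambda sq,\qquad m=Bs(1+2\alpha q),\qquad M=Bm,\qquad T=2\alpha sm,
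\]
so that $BT>\alpha sM$ and $qT=M/(2\lambda)$. The facilities are $l=0$ and $r=1$.
\begin{itemize}
\item Each $S\in\mathcal S$ has a group $Q_S$ of $M$ mutually similar \emph{set points}. They lie at position $1$, have demand $M-1$, and are divided into $B$ blocks of size $m$.
\item For each $a\in U$ and $i\in\{1,\dots,B\}$ there are $T$ \emph{element points}. They lie at position $0$, have demand $m$, and are similar to all points in the $i$-th block of $Q_S$ for every $S\ni a$.
\end{itemize}
No other pairs are similar. There are $n=sM+qBT=m^2$ points, so every demand is at least $\sqrt n$. The cost of an assignment is the number of set points at $l$ plus the number of element points at $r$.

To realize this similarity graph, we pad the incidence vectors used in \cite{KKM21}. Each similar pair gets a coordinate equal to $1$ on that pair only. Each point $v$ also gets $n-|\Gamma(v)|$ coordinates equal to $1$ on $v$ only. Similar pairs then differ in $2n-2$ coordinates and all other pairs in $2n$. A rational $\gamma$ with $O(n)$ bits separates the two cases.

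\begin{claim}\label{cl:cover}
We have $\OPT\le\tau M$. Conversely, a $\lambda$-fair assignment of cost $c\le\alpha sM$ yields, in polynomial time, a cover of size at most $2\lambda c/M$.
\end{claim}

\begin{proof}
Send to $l$ all element points and the groups of a smallest cover, and send the other groups to $r$. This is fair and costs $\tau M$.

For the converse, let $\mathcal C$ consist of the sets $S$ for which some point of $Q_S$ is assigned to $l$. Each $a\in U$ has $BT>c$ element points, so one of them is assigned to $l$. That point has a similar point at $l$, and hence $\mathcal C$ covers $a$. A set point is similar to at most $qT$ element points. So for each $S\in\mathcal C$, the number of points of $Q_S$ at $l$ is at least
\[
1+\frac{M-1}{\lambda}-qT\ \ge\ \frac{M}{2\lambda}.
\]
Each of them pays $1$, which gives $|\mathcal C|\le2\lambda c/M$.
\end{proof}

\paragraph{Part (i).} By Claim~\ref{cl:cover}, a $\lambda$-fair assignment of cost at most $\alpha\OPT\le\alpha\tau M\le\alpha sM$ yields a cover of size at most $2\alpha\lambda\tau$. Run the supposed algorithm, and accept if $\mathcal C$ is a cover of size at most $2\alpha\lambda t$. This test accepts with probability at least $2/3$ when $\tau\le t$, and never when $\tau>2\alpha\lambda t$. Hence $\NP=\RP$.

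\paragraph{Part (ii).} We use a standard integrality gap instance for set cover. Let $U$ consist of the $h$-element subsets of $\{1,\dots,2h\}$, and let $S_j=\{a\in U:j\in a\}$ for $1\le j\le2h$. Then $s=2h$. Also $\tau>h$, since any $h$ indices miss their own complement. By Claim~\ref{cl:cover}, every $\lambda$-fair assignment costs at least $\min\{\alpha sM,\ \tau M/(2\lambda)\}\ge hM/(2\lambda)$.

In \eqref{eq:lp}, put $x_{v,l}=1$ for element points, $x_{v,l}=1/h$ for set points, and $x_{v,r}=1-x_{v,l}$. The constraints of a set point are met by the rest of its group. Those of an element point are met because it is similar to $hm$ set points. So the optimum of \eqref{eq:lp} is at most $sM/h=2M$.

The output of LP-FAIR costs no more than its first round, so its expected cost is at most $2M$. By Markov's inequality, it is $\lambda$-fair with probability at most $4\lambda/h$, which tends to $0$ as $h\to\infty$. \qed

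\end{document}
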